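# Loopy Belief Propagation on Random Regular Graphs and the Stability of the Random Computation Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study loopy belief propagation (LBP), run in parallel from uniform messages, on a random regular graph of fixed degree at least three. The alphabet is finite, the potentials are i.i.d., and the pair potentials are bounded. Suppose that on the infinite tree with i.i.d. potentials the messages converge to a limit that is linearly stable in mean square. We prove that then, with high probability, LBP on the finite graph converges exponentially fast, on every edge, to a stable fixed point. Uniqueness of the Gibbs measure is not assumed. We verify the hypothesis for Bayesian recovery of uniform binary labels from noisy edge parities and from symmetric node observations with bounded, not identically zero, log-likelihood ratios. For this problem LBP converges at every such degree and every edge flip probability in $(0,1/2)$.

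## 1 Introduction

Tatikonda and Jordan [15] showed that LBP converges whenever the Gibbs measure on its computation tree is unique. Sharper contraction criteria followed [6, 12], and monotonicity gives convergence for ferromagnetic Ising models with fields of one sign [4, 7]. These results leave out the random instances on which LBP is most successful, where interactions are strong and have mixed signs.

For such instances the cavity method suggests a different test [11]: run the algorithm on a tree with independent potentials, and check that the limit is stable. Density evolution [13] justifies this picture only for the first $O(\log n)$ iterations on a graph with $n$ nodes. After that, the true computation tree repeats each potential many times. Korada and Urbanke [8] exchanged the limits of time and size for certain decoders below threshold, using expansion. Coja-Oghlan and Perkins [3] obtained approximate fixed points in replica symmetric models, but not convergence to them.

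We show that passing the test on the tree implies convergence on the finite graph. The paper makes three contributions:

- First, for random regular graphs with i.i.d. potentials and bounded pair potentials, stability on the tree implies that the Jacobian of LBP has spectral radius below one with high probability. The non-backtracking spectral results of [2, 9, 14] concern weights given in advance or attached to individual edges or factors. Here the weights depend on the messages, and hence on the graph.

- Second, under the same hypotheses, we show that errors never accumulate on a small set of edges. Thus LBP converges exactly, and reaches any inverse polynomial accuracy in $O(\log n)$ iterations (Theorem 2.1).

- Third, we prove stability for binary labels observed through noisy edge parities and informative, bounded, symmetric node channels (Theorem 6.1). With degree $\Delta$ and flip probability $\epsilon$, the field-independent criterion of [12] requires $(\Delta-1)(1-2\epsilon)<1$. Our result holds for all $\Delta\ge3$ and $0<\epsilon<1/2$.

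Both of the first two steps rewire a few edges of the graph. Local resampling of this kind is a standard tool for random regular graphs; see [1].

## 2 Background and the LBP Algorithm

In this section we define the model, the algorithm and the stability condition, and state the main theorem.

### 2.1 Random Pairwise Models

Fix $\Delta\ge3$ and a finite alphabet $\mathcal X$. Put $d=\Delta-1$ and $\delta(f)=\max f-\min f$. Give each of $n$ nodes $\Delta$ half-edges, and form $G$ by matching the $N=\Delta n$ half-edges uniformly. "With high probability" (w.h.p.) refers to $n\to\infty$ with $N$ even. Since $G$ is simple with probability bounded away from zero, our results also hold for uniform simple $\Delta$-regular graphs.

The self-potentials $\Phi_i:\mathcal X\to\mathbb R$ are i.i.d. The pair potentials $\Phi_{ij}:\mathcal X^2\to\mathbb R$ are i.i.d., their law is invariant under exchange of the arguments, and $\delta(\Phi_{ij})\le\beta$ for a constant $\beta>0$. The two families and the graph are independent. Constants $C$ depend only on the model unless stated otherwise.

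We name a directed edge by the half-edge at its tail, so that names survive rewiring. Write $f\to e$ if $f$ enters the tail of $e$ and is not the reverse of $e$. A *walk* of length $j$ is a sequence $e_0\to\dots\to e_j$.

### 2.2 Loopy Belief Propagation

Log-messages lie in $V=\mathbb R^{\mathcal X}/\text{constants}$, with Euclidean norm $|\cdot|$. LBP is the iteration
$$x^0=0,\qquad x^{t+1}_e=F_e\Big(\sum_{f\to e}x^t_f\Big),\qquad F_{(i,j)}(y)(\omega_j)=\log\sum_{\omega_i}e^{y(\omega_i)-\Phi_i(\omega_i)-\Phi_{ij}(\omega_i,\omega_j)}.$$
The derivative $F_e'$ is uniformly Lipschitz. It is a stochastic matrix whose rows agree within a factor $e^{2\beta}$. Hence, with $\lambda=1-e^{-2\beta}<1$,
$$\delta(F_e(y))\le\beta,\qquad \delta(F_e'(y)w)\le\lambda\,\delta(w).\tag{1}$$
So a single walk of length $j$ transmits a fraction at most $C\lambda^j$ of a perturbation. We allow $d\lambda>1$.

Let $A(x)$ be the Jacobian of one iteration at $x$. We write $\|\cdot\|$ for the Euclidean operator norm. Then $\|A(x)\|\le C_0$ for some $C_0\ge 1$, and $\|A(x)-A(y)\|\le C\|x-y\|_\infty$. We will use the following fact, obtained by expanding the product: if $\|A^j\|\le K\alpha^j$ for all $j\ge0$ and $\|A_i-A\|\le\varepsilon$, then
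$$\|A_j\cdots A_1\|\le K(\alpha+K\varepsilon)^j.\tag{2}$$

### 2.3 The Random Computation Tree

Consider the infinite tree with root edge $o$ in which each directed edge has $d$ predecessors. Give it independent potentials with the laws above. Give each edge an independent uniform label in $[0,1]$, which LBP ignores. Call the resulting probability space $\Omega$. For $\xi\in\Omega$, let $\xi_1,\dots,\xi_d$ be the subtrees at the predecessors of $o$, and let $x^t(\xi)$ be the message on $o$ at time $t$.

**Definition 2.1** *The model is* stable on the tree *if*

*(S1) $x^t(\xi)$ converges in probability to a limit $x^\infty(\xi)$;*

*(S2) the following operator on $L^2(\Omega;V)$ has spectral radius $\rho(\mathcal A)<1$:*
$$(\mathcal A\varphi)(\xi)=F_o'\Big(\sum_i x^\infty(\xi_i)\Big)\sum_i\varphi(\xi_i).$$

**Theorem 2.1** *Suppose the model is stable on the tree. There is $\theta_*<1$ such that for every $\eta>0$, w.h.p. LBP on $G$ converges to a fixed point $x^*$, and for all $t\ge0$,*
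$$\|x^t-x^*\|_\infty\le n^\eta\theta_*^t,\qquad \|A(x^*)^t\|\le n^\eta\theta_*^t.$$

Taking $t$ to be a small multiple of $\log n$ shows that the empirical law of $x^*$ tends to the law of $x^\infty$. Thus the limits of time and size can be exchanged.

## 3 Estimates on Trees and Small Balls

We first relate (S2) to the criteria of the cavity method. We then derive bounds that hold at all edges of $G$ at once.

### 3.1 The Stability Condition

Take a walk $e_0\to\dots\to e_k$ in the tree, and fix all its side inputs at their limiting values. Let $\Pi_k(y)$ be the derivative of the message on $e_k$ with respect to the message $y$ on $e_0$. Define
$$\bar a_k^2=d^k\,\mathbb E\|\Pi_k(x^\infty_{e_0})\|^2,\qquad a_k^2=d^k\,\mathbb E\sup_{\delta(y)\le\beta}\|\Pi_k(y)\|^2,\qquad \rho_{KS}=\limsup_k\bar a_k^{1/k}.$$
The inequality $\rho_{KS}<1$ is the Kesten–Stigum, or de Almeida–Thouless, condition. On functions of $x^\infty$ put $\mathcal M\varphi=\mathbb E[\mathcal A\varphi\mid x^\infty]$. This is density evolution linearized under a displacement of the messages.

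**Proposition 3.1** *Under (S1), $\lim a_k^{1/k}=\rho_{KS}$ and $\rho(\mathcal A)=\max\{\rho_{KS},\rho(\mathcal M)\}$.*

**Proof:** Disjoint segments of the walk have independent data. So $a_k$ is submultiplicative, with growth rate $\alpha\ge\rho_{KS}$. Write $k=l+j$. After $l$ steps the message is within $C\lambda^l$ of $x^\infty_{e_l}$, whatever $y$ was. Replacing the last $j$ derivatives one at a time gives
$$a_k\le Cd^{l/2}\bar a_j+C\lambda^l a_l\sum_{i=1}^ja_{j-i}a_{i-1}.$$
With $l=\lfloor\varepsilon k\rfloor$ this yields $\alpha\le\max\{d^{\varepsilon/2}\rho_{KS}^{1-\varepsilon},\lambda^\varepsilon\alpha\}$ for every $\varepsilon\in(0,1)$. Hence $\alpha=\rho_{KS}$.

Suppose $\mathbb E[\varphi\mid x^\infty]=0$. Given the limiting messages at depth $k$ and the potentials above them, the $d^k$ terms of $\mathcal A^k\varphi$ are independent and centered. So these $\varphi$ form an invariant subspace, on which $\|\mathcal A^k\|\le a_k$. A fixed vector times a fair sign read from the root label shows that this norm is at least $\bar a_k/C$. On the quotient by this subspace, $\mathcal A$ acts as $\mathcal M$. □

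From here to the end of Section 5 we assume stability on the tree.

**Proposition 3.2** *There is $\theta<1$ such that $\|x^t-x^\infty\|_{L^p}\le C_p\theta^t$ on the tree, for every $p<\infty$.*

**Proof:** Put $z_t=x^t-x^\infty$ and $m_p(t)=\mathbb E\,\delta(z_t)^p$. By (1), for integer $p$,
$$m_p(t+1)\le d\lambda^pm_p(t)+\text{mixed terms},\tag{3}$$
where each mixed term is a product of between $2$ and $d$ moments whose orders sum to $p$. Fix $p_0\ge d+2$ with $d\lambda^{p_0}\le1/2$. Since $z_t$ is bounded, the mixed terms for $p_0$ total at most $Cm_1(t)m_2(t)$.

Choose an equivalent norm $\|\cdot\|_*$ on $L^2$ in which $\mathcal A$ is a strict contraction. Taylor's theorem gives $\|z_{t+1}\|_*^2\le\gamma\|z_t\|_*^2+Cm_4(t)$ with $\gamma<1$. Also $m_4\le\varepsilon m_2+C_\varepsilon m_{p_0}$, and $m_1(t)\to0$ by (S1). Take $\varepsilon$ small and then $K$ large. The quantity $\|z_t\|_*^2+Km_{p_0}(t)$ then eventually contracts by a fixed factor at each step. So each moment decays exponentially.

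To get a common rate, choose $\theta\in(\lambda,1)$ and $p_1$ with $d\lambda^{p_1}\le\theta^{p_1}/2$. Increase $\theta$ until the claim holds for $p_1$. For $p>p_1$ the mixed terms are at most $C_p\|z_t\|_{L^{p-1}}^p$, and (3) gives the claim by induction on $p$. □

### 3.2 Local Bounds on the Finite Graph

Write $Y\lesssim Z$ if, for every $\eta>0$, w.h.p. $Y\le n^\eta Z$ for all values of the indices involved. By Markov's inequality, such a bound on a conditional expectation of $Y\ge0$ implies the same bound on $Y$, for $O(\log n)$ indices at once.

Set $R=\lfloor\log n/(100\log d)\rfloor$. A ball of radius $r\le10R$ contains a cycle with probability $O(d^{2r}/n)$, and two cycles with probability $O(d^{4r}/n^2)$. So w.h.p. every ball of radius $10R$ contains at most one cycle. On this event, two directed edges are joined by at most two walks of any given length up to $2R$.

The *core* of $e$ consists of $e$, the cycle in its $10R$-ball if there is one, and the path joining them. It has $O(R)$ edges. The rest of the ball consists of *pendant* trees.

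**Proposition 3.3** *There are $\theta\in(\max\{\lambda,\rho(\mathcal A)\},1)$ and $\varepsilon_0>0$ such that on $G$:*

*(a) $\|x^t-x^R\|_\infty\lesssim\theta^{\min(t,R)}$ for $t\le2R$;*

*(b) if $\|y-x^R\|_\infty\le\varepsilon_0$ and $j\le R$, every row and column of $A(y)^j$ has norm $\lesssim\theta^j$.*

**Proof:** Condition on the graph, fix $e$, and extend its pendant trees to infinite i.i.d. trees. Let $f$ be a pendant edge within distance $3R$ of $e$ that points toward the core. Up to time $2R$ its messages are tree messages. Proposition 3.2 with large $p$ gives $|x^s_f-x_f^\infty|\lesssim\theta^s$, simultaneously in $e,f,s$.

Expand $x_e^{t+1}-x_e^t$ backward using (1), stopping at the first pendant edge or at time zero. There are $O(R)$ core walks of each length. So this difference is $\lesssim\sum_{i\le t}\lambda^i\theta^{t-i}\lesssim\theta^t$, which proves (a).

For (b), Proposition 3.1 lets us choose a block length $b_0$ and $\varepsilon_1>0$ so that $W=\sup_y\|\Pi_{b_0}(y)\|^2+\varepsilon_1$ satisfies
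$$\gamma:=\max\{d^{b_0}\mathbb EW,\ \operatorname{ess\,sup}W\}<1.$$
Consider $b_0$ consecutive steps inside a pendant tree, in either direction. Their side inputs point toward the core. By (a), $y$ satisfies the recursion along these steps, with limiting side inputs, up to an error $O(\varepsilon_0)+o(1)$. For small $\varepsilon_0$, the squared norm of the product of the corresponding derivatives is therefore at most the copy of $W$ attached to this block.

Cut a pendant tree into levels of height $b_0$. Let $\Sigma_m$ be the sum, over paths of length $m$ from its root, of the product of the block weights, omitting the first and last levels. The union of $p$ such paths has fewer than $p$ branch nodes. A level that is omitted or meets a branch node contributes at most $d^{b_0p}$ to $\mathbb E\Sigma_m^p$. On the other levels, distinct blocks depend on disjoint sets of potentials, since their side subtrees miss the union. A block shared by $i$ paths contributes $d^{b_0}\mathbb EW^i\le\gamma^i$. Hence
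$$\mathbb E\Sigma_m^p\le C_p(m+1)^{2p}\gamma^{pm/b_0}.$$
After increasing $\theta$, we have $\Sigma_m\lesssim\theta^{2m}$ for all pendant trees and both directions. A walk starting or ending at $e$ has a core part and a pendant part. So the squared row and column norms are $\lesssim\sum_{i\le j}R\lambda^{2i}\theta^{2(j-i)}\lesssim\theta^{2j}$. □

## 4 The Linearized Algorithm

Put $A=A(x^R)$. Small rows and columns do not exclude a large eigenvalue. This section excludes it.

**Proposition 4.1** *For every $\theta_1\in(\theta,1)$, we have $\|A^j\|\lesssim\theta_1^j$ for all $j\ge0$.*

We use two inequalities for matrices of dimension $O(n)$. If the $Y_i$ are independent and positive semidefinite with $\|Y_i\|\le y$, then by [16, Theorem 5.1.1],
$$\mathbb E\Big\|\sum Y_i\Big\|\le2\Big\|\mathbb E\sum Y_i\Big\|+Cy\log n.\tag{4}$$
If $(Y_{ij})$ is a fixed $m\times m$ array of matrices and $\pi$ is a uniform permutation, then [10, Corollary 10.3], applied to centered Hermitian dilations, gives
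$$\mathbb E\Big\|\sum_iY_{i\pi(i)}-\frac1m\sum_{i,j}Y_{ij}\Big\|\le C\log n\Big(\max\|Y_{ij}\|+\Big\|\frac1m\sum Y_{ij}Y_{ij}^*\Big\|^{\frac12}+\Big\|\frac1m\sum Y_{ij}^*Y_{ij}\Big\|^{\frac12}\Big).\tag{5}$$

**Proof of Proposition 4.1:** Call $\alpha$ *admissible* if $\|A^j\|\lesssim\alpha^j$ for all $j$. The constant $C_0$ is admissible. We find $\gamma>0$ such that, for every admissible $\alpha\in[\theta_1,C_0]$ and every small $c>0$, w.h.p.
$$\|A^{2k}\|\le((1-\gamma)\alpha)^{2k},\qquad k=\lfloor c\log n\rfloor.\tag{6}$$
As $c$ is arbitrarily small, submultiplicativity then makes $(1-\gamma)\alpha$ admissible. Finitely many repetitions finish the proof.

For a small constant $\varepsilon$, put
$$L=\lfloor\varepsilon k\rfloor,\quad \ell=\lfloor\varepsilon^2k\rfloor,\quad r=2\ell,\quad k'=k-r,\quad p=d^{-L},\quad B=A(x^\ell).$$
Below, $C$ does not depend on $c,\varepsilon,\alpha$. Row $e$ of $B$ depends only on the past of $e$ to depth $\ell+1$. Proposition 3.3(b) applies to $B$, and Proposition 3.3(a) and (2) give
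$$\|B^j\|\lesssim\alpha^j\quad(j\le 2k),\qquad\|A^{2k}-B^{2k}\|\lesssim\theta^\ell\alpha^{2k}.\tag{7}$$

**Step 1: Rewiring.** Select each directed edge independently with probability $p$. Cut the selected edges, leaving a graph $G_0$ with dangling half-edges. Call a dangling half-edge *lonely* if its $L$-ball in $G_0$ is a tree with no other dangling half-edge. Let $I$ be the set of selected edges whose reverse is unselected and whose two halves are lonely.

List the tail halves of $I$ as $a_1,\dots,a_m$ and the head halves as $b_1,\dots,b_m$, each in a fixed order. The graph $G$ joins $a_i$ to some $b_{\pi(i)}$. Keep each pair potential with its tail half. Changing $\pi$ changes neither $G_0$ nor the two lists, so $\pi$ is uniform given all other data.

Replace $\pi$ by an independent uniform permutation to get $G'$, with matrix $B'$. Jointly with the selection, $G'$ has the law of $G$. Given $G'$ and the selection, $\pi$ is still uniform.

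**Step 2: Sampling the middle edge.** Choose unit vectors $u,v$, depending only on $G$ and its potentials, with $\langle u,B^{2k}v\rangle=\|B^{2k}\|$. Put $w_e=\langle(B^{*k}u)_e,(B^kv)_e\rangle$. Then
$$\sum_e w_e=\|B^{2k}\|,\qquad |w_e|\lesssim\theta^{2k},\qquad\sum_e w_e^2\lesssim(\theta\alpha)^{2k}.$$
Given $G$, all edges whose $(L+2)$-ball is a tree belong to $I$ with the same probability $p_*\ge p/C$. The number of other edges is $\lesssim d^{2L}$. Each event $\{e\in I\}$ is independent of all but $Cd^{2L}$ of the others. Chebyshev's inequality gives $m\ge pN/C$ w.h.p., and
$$p\|B^{2k}\|\lesssim|\langle u,B^k1_IB^kv\rangle|+C^L(\theta\alpha)^k,\tag{8}$$
where $1_I$ is the coordinate projection.

Let $M_{ij}$ be the matrix $B^r1_{\{a_i\}}B^r$ computed when $a_i$ is joined to $b_j$. By loneliness it does not depend on the other joins. Its nonzero columns lie in the set $P_i$ of edges $r$ steps before $a_i$. Its nonzero rows lie in the set $Q_j$ of edges reached in $r$ steps through $b_j$. The $P_i$ are disjoint, as are the $Q_j$. With $M=\sum_iM_{i\pi(i)}$ we have $\|M\|\le C^\ell$ and $B^k1_IB^k=B^{k'}MB^{k'}$.

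**Step 3: Replacing the outer factors.** Let $S$ be the set of directed edges whose tail is within distance $r$, in $G_0$, of some $a_i$ or $b_i$. In either graph, $S$ is covered by the $(r+2)$-balls of the selected edges. Applying (4) to these balls, with (7) and Proposition 3.3(b), gives for $j\le k$
$$\|1_SB^j\|+\|B^j1_S\|\lesssim C^\ell(\sqrt p\,\alpha^j+\theta^j),\tag{9}$$
and the same for $B'$. Since $u,v$ are independent of the selection, taking expectations also gives
$$|1_SB^jv|+|1_SB^{*j}u|\lesssim C^\ell\sqrt p\,\alpha^j.\tag{10}$$

The rows and columns of $D=B-B'$ are supported within distance $\ell+3$ of the $a_i$ and $b_i$. Thus $D=1_SD1_S$ and $M=1_SM1_S$. Moreover,
$$MB'^jD=DB'^jM=0\qquad(j\le L/2),$$
because walking backward from $P_i$, or forward from $Q_i$, leads away from the dangling half-edge inside its tree. Telescoping gives
$$B^{k'}MB^{k'}-B'^{k'}MB'^{k'}=\sum_{L/2<j<k'}\Big(B^{k'}MB'^jDB^{k'-1-j}+B^{k'-1-j}DB'^jMB'^{k'}\Big).$$
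Pair this with $u$ and $v$. In each term use (9) for the powers $k'$ and $j$, and (10) for the remaining power. For small $\varepsilon$ we have $\theta^k\le\sqrt p\,\alpha^k$, and so
$$\big|\langle u,(B^{k'}MB^{k'}-B'^{k'}MB'^{k'})v\rangle\big|\lesssim C^\ell p\,\alpha^{2k}\big(\sqrt p+(\theta/\alpha)^{L/2}\big).\tag{11}$$

**Step 4: The fluctuation.** Put $Y_{ij}=B'^{k'}M_{ij}B'^{k'}$. The row and column bounds give $\|Y_{ij}\|\lesssim C^\ell\theta^{2k}$ and $\|M_{ij}B'^{k'}\|\lesssim C^\ell\theta^k$. Also
$$Y_{ij}Y_{ij}^*\preceq\|M_{ij}B'^{k'}\|^2\,B'^{k'}1_{Q_j}B'^{*k'}.$$
As the $Q_j$ are disjoint, $\|m^{-1}\sum Y_{ij}Y_{ij}^*\|\lesssim C^\ell(\theta\alpha)^{2k}$. The other variance in (5) is bounded in the same way, using the $P_i$. With $\bar M=m^{-1}\sum_{i,j}M_{ij}$ we obtain
$$\|B'^{k'}(M-\bar M)B'^{k'}\|\lesssim C^\ell(\theta\alpha)^k.\tag{12}$$

**Step 5: The mean.** Since the $P_i$ are disjoint, the Frobenius norm satisfies
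$$\|B'^{k'}\bar M\|_F^2=m^{-2}\sum_{a,g}\Theta(a,g).$$
Here $\Theta(a_i,g)$ is the squared Frobenius norm of block row $g$ of $B'^{k'}\sum_jM_{ij}$, and $\Theta(a,g)=0$ if $a$ is not one of the $a_i$.

The quantity $\Theta(a,g)\le C^k$ is determined by the $2k$-balls of $a$ and $g$ in $G'$, with their potentials and selections. For uniform $a,g$, these balls are disjoint trees except with probability $O(d^{4k}/n)$. In that case their data are independent.

Condition on the ball of $a=a_i$, and let $\varphi$ be one of the at most $C^\ell$ nonzero columns of $\sum_jM_{ij}$. Near $g$, the entry $\varphi_e$ is a fixed function of the $2L$-ball of $e$, bounded by $C^\ell$. Therefore $(B'^{3L}\varphi)_e$ is a fixed function $\psi$ of the past subtree of $e$, bounded by $C^L$. Encoding the selections in the labels, we may regard $\psi$ as an element of $L^2(\Omega;V)$. Then
$$(B'^{k'}\varphi)_g=\mathcal A_\ell^{k'-3L}\psi,$$
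where $\mathcal A_\ell$ is defined like $\mathcal A$ with $x^\ell$ in place of $x^\infty$.

Modify $\mathcal A_\ell$ by using the coefficient of $\mathcal A$ wherever the two coefficients differ by more than a small constant. By (S2) and (2), the $j$th power of the modified operator has norm at most $C\theta^j$. By Proposition 3.2, the probability that any coefficient within depth $k$ is modified is smaller than every inverse power of $n$. For small $c$ it follows that $\mathbb E\Theta(a,g)\le C^L\theta^{2k}$. Since $m\ge pN/C$,
$$\|B'^{k'}\bar MB'^{k'}\|\le\|B'^{k'}\bar M\|_F\|B'^{k'}\|\lesssim C^L(\theta\alpha)^k.\tag{13}$$

Combining (7), (8) and (11)–(13) gives
$$\alpha^{-2k}\|A^{2k}\|\lesssim\theta^\ell+C^\ell\big(d^{-L/2}+(\theta/\theta_1)^{L/2}\big)+C^L(\theta/\theta_1)^k.$$
For small $\varepsilon$, each term decays exponentially in $k$, at a rate independent of $c$ and $\alpha$. This proves (6). □

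## 5 Convergence of LBP

Proposition 4.1 controls the iteration while every message stays close to $x^R$. However, it bounds only the Euclidean error, which might concentrate on a few edges. We now show that this does not happen.

Increase $\theta$ so that $1/2\le\theta<1$ and Proposition 4.1 holds with a rate below $\theta$. Define
$$b=\frac{\log(1/\theta)}{400\log d},\qquad r=\Big\lfloor\frac{b\log n}{2\log d}\Big\rfloor,\qquad M=\lceil1/b\rceil,$$
so that $\theta^R\le Cn^{-4b}$. Let $a>0$ be sufficiently small in terms of these constants, and let $0<\eta<a/2$. Put $\varepsilon=n^{-a}$ and $K=n^\eta$. Let $\ell$ be the least integer with $\theta^\ell\le\varepsilon^2$, so that $d^\ell=n^{O(a)}$.

Let $\mathcal G$ be the event that all of the following hold:

- Every $10R$-ball has at most one cycle.
- $\|x^t-x^R\|_\infty\le K\theta^{\min(t,R)}$ for $t\le2R$.
- Every product of $j$ matrices, each within $C\varepsilon$ of $A$, has norm at most $K\theta^j$.

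By Propositions 3.3 and 4.1 and (2), $\mathcal G$ holds w.h.p. Let $T\le\infty$ be the first time $t\ge R$ with $\|x^t-x^R\|_\infty>\varepsilon$. On $\mathcal G$, the mean value theorem gives
$$\|x^{t+1}-x^t\|_2\le K^2\sqrt N\,\theta^t\qquad(R\le t<T).\tag{14}$$

### 5.1 Local Changes

For a set $U$ of directed edges, let $U_j$ be the set reached from $U$ by walks of length at most $j$.

**Proposition 5.1** *Assume $\mathcal G$, let $|U|\le4\Delta M$, and let $n$ be large. Suppose $\tilde x^0=0$, $\delta(\tilde x_e^s)\le\beta$ for all $e,s$, and $\tilde x$ obeys the LBP update of $G$ outside $U$. Then for all $s\le T$, the difference $w^s=\tilde x^s-x^s$ satisfies*
$$\|w^s\|_2\le n^{1/4},\qquad|w_e^s|\le n^{-3b}\ \ (e\notin U_R),\qquad|w^s_e|\le\varepsilon\ \ (e\notin U_\ell).$$

**Proof:** We use induction on $s$. For $t<s$ we can write $w^{t+1}=A_tw^t+\zeta^t$, where $\zeta^t$ is bounded and supported on $U_{\ell+1}$, and $A_t$ is supported on the pairs $f\to e$ with $\|A_t-A\|\le C\varepsilon$. For $t\le\ell$, take $A_t=A$, since $w^t$ vanishes off $U_\ell$. For $t>\ell$, use the rows of $A$ on $U_{\ell+1}$ and the mean value theorem elsewhere. This is legitimate because $\|x^t-x^R\|_\infty\le\varepsilon$ and the third bound holds at time $t$.

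The source $\zeta^{s-1-j}$ contributes to $w^s$ a vector of norm at most $CKd^{\ell/2}\theta^j$, supported on $U_{\ell+1+j}$. Summing over all $j$ gives the first bound. Summing over $j\ge R-\ell$ gives the second.

For the third, let $e\notin U_\ell$. If $s\le\ell$ then $w_e^s=0$. Otherwise expand backward for $\ell$ steps using (1). A walk to $e$ that starts in $U_R$ extends to a walk from $U$ of length at most $2R$, so there are only $O(R)$ of these. Thus $|w_e^s|\le CR\lambda^\ell+Cd^\ell n^{-3b}\le\varepsilon$. □

### 5.2 Errors Do Not Cluster

Let $U(f)$ be the set of directed edges other than $f$ that leave an endpoint of $f$. Call $f$ *atypical at time $s$* if $|x_f^s-x_f^R|>n^{-b}$.

**Definition 5.1** *A* cluster *at time $s$ is a tuple of distinct atypical edges $f_1,\dots,f_M$ such that*

*(1) their heads are at mutual distance at most $2r$ after the $f_i$ are deleted;*

*(2) no $f_j$ is reached from $\bigcup_iU(f_i)$ by a walk of length at most $R$.*

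**Proposition 5.2** *W.h.p. there is no cluster at any time $R\le s\le\min\{T,\log^2n\}$.*

**Proof:** Suppose $f_1,\dots,f_M,g_1,\dots,g_M$ lie on distinct undirected edges. Exchange the heads of $f_i$ and $g_i$ for each $i$, keeping potentials with tails. For a fixed tuple of names, this is a measure-preserving involution $G\mapsto\tilde G$.

Suppose $\mathcal G$ holds and $f$ is a cluster at a time $s$ in the stated range. There are at least $(N/2)^M$ choices of $g$ at distance more than $2R$ from $f$. For each, Proposition 5.1 applies to LBP on $\tilde G$, with $U=\bigcup_i(U(f_i)\cup U(g_i))$. Together with (14), it shows that $\tilde G$ has three properties:

- At most $Nn^{-4b}$ edges satisfy $|\tilde x_e^s-\tilde x_e^R|>n^{-b}/2$.
- All the $f_i$ are among these edges.
- The heads of the $g_i$ are at mutual distance at most $2r$.

For any graph and time, at most $(Nn^{-4b})^M\cdot N(Cd^{2r})^M$ tuples $(f,g)$ have these properties. Since the involution preserves measure and $d^{2r}\le n^b$, the expected number of clusters on $\mathcal G$ is at most $N(\log n)^2(Cn^{-3b})^M=o(1)$. □

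**Proof of Theorem 2.1:** Assume $\mathcal G$ and the conclusion of Proposition 5.2. Put $t_1=\lfloor\log^2n\rfloor$, fix $2R<t\le\min\{T,t_1\}$, and fix an edge $e$.

Consider the edges that are atypical at time $t-r$ and start a walk of length $r$ to $e$. At most $O(R)$ lie in the core of $e$. The others are pendant and point toward the core. Any $M$ of them at the same distance from the core would form a cluster. So there are $O(R)$ such edges in all, each starting at most two of these walks. Comparing $x^t_e$ with $x_e^{R+r}$ by (1) gives
$$|x_e^t-x_e^R|\le K\theta^R+Cd^rn^{-b}+CR\lambda^r\le\varepsilon/2,$$
since $a$ is small. The same bound holds for $R\le t\le2R$ by the definition of $\mathcal G$.

Hence $T>t_1$ and $\|x^{t_1}-x^R\|_\infty\le\varepsilon/2$. By (14), the increments from $t_1$ to $T$ sum to $o(\varepsilon)$. Therefore $T=\infty$, and $x^t$ converges to a fixed point $x^*$ with $\|x^*-x^R\|_\infty\le\varepsilon$. The bound on $A(x^*)^t$ follows from $\mathcal G$.

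Finally, $\|x^t-x^*\|_\infty$ is at most $K\theta^t+\varepsilon$ for $t\le R$, and at most $\min\{2\varepsilon,n\theta^t\}$ afterward. Since $a$ does not depend on $\eta$, the theorem follows with $\theta_*$ close enough to one. □

## 6 The Bayesian Binary Case

We now verify stability for a basic inference problem. Each node has an independent uniform label $\sigma_i\in\{\pm1\}$. On each edge we observe $\sigma_i\sigma_j$, flipped with probability $\epsilon$. Each label is also observed through a fixed binary-input symmetric channel. All noise is independent. The posterior is proportional to
$$\exp\Big(\sum_{\{i,j\}} J_{ij}\sigma_i\sigma_j+\sum_i h_i\sigma_i\Big),\qquad\tanh J_{ij}=\pm\vartheta,\quad\vartheta=1-2\epsilon,$$
where $2h_i$ is the log-likelihood ratio at node $i$.

**Theorem 6.1** *Let $\Delta\ge3$ and $0<\epsilon<1/2$, and suppose $h_i$ is bounded and not almost surely zero. Then the conclusions of Theorem 2.1 hold for LBP on this posterior.*

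Uniqueness of the associated distributional fixed point is due to Yu and Polyanskiy [17]. We also need stability against perturbations under which the messages cease to be posterior probabilities.

**Proof:** Multiplying $J_{ij}$ by $\sigma_i\sigma_j$ and $h_i$ by $\sigma_i$ only changes the signs of messages. So we may assume that all true labels are $+1$, and the potentials are then i.i.d. On the tree the messages are determined by posterior means, so (S1) follows from martingale convergence.

Write the limiting recursion as
$$X=h+\sum_{i=1}^du_i,\qquad\tanh u_i=\tanh J_i\tanh X_i,$$
where the $X_i$ are independent copies of $X$. Put
$$T=\tanh X,\qquad z=\vartheta^2,\qquad q=\mathbb ET^2,\qquad\gamma(X)=\frac{\vartheta(1-T^2)}{1-zT^2}.$$
Then $\partial u_i/\partial X_i=\operatorname{sign}(J_i)\gamma(X_i)$.

Each of $J,h,u,X$ is bounded and *consistent*: its law has density $1+\tanh(\cdot)$ with respect to its sign-symmetrization. For independent consistent $Y_i$, and $\varphi$ invariant under their joint sign change,
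$$\mathbb E\varphi=\hat{\mathbb E}[Z\varphi],\tag{15}$$
where $\hat{\mathbb E}$ uses the symmetrized laws and $Z$ is the even part of $\prod(1+\tanh Y_i)$. Also, conditioning on $\sum Y_i$ preserves parity.

**Step 1: The Kesten–Stigum condition.** We compare the posterior mean with a linear estimator, as in [5]. Given the label $\sigma$, the variables $\tanh h,\tanh u_1,\dots,\tanh u_d$ are independent. One with second moment $q_i$ has mean $\sigma q_i$ and variance $q_i(1-q_i)$. The best linear estimator has squared error $(1+\sum q_i/(1-q_i))^{-1}$, which is at least $1-q$. As $h\not\equiv0$, this gives $q/(1-q)>dzq/(1-zq)$, that is,
$$\kappa:=\frac{dz(1-q)}{1-zq}<1.\tag{16}$$

Let $T'$ be an independent copy of $T$, let $\mathbb E'$ average over it, and put
$$\omega=(1-zT^2T'^2)^{-1},\qquad\psi(X)=(1-T^2)\,\mathbb E'[(1-zT'^2)\omega].$$
The weight $\psi$ is bounded above and away from zero. Let $u_0$ be one more independent message. By (15), for jointly even $\varphi(h,u_1,\dots,u_d)$,
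$$\mathbb E[\varphi\,\psi(X)]=\mathbb E[\varphi\operatorname{sech}^2(X+u_0)].\tag{17}$$
Now $X+u_0-u_1$ is a copy of $X$ independent of $u_1$. Thus for even $y\ge0$,
$$\mathbb E\Big[\psi(X)\sum_i\gamma(X_i)^2y(X_i)\Big]=dz\,\mathbb E\Big[y(X)\frac{(1-T^2)^2}{1-zT^2}\,\mathbb E'[(1-T'^2)\omega]\Big]\le\kappa\,\mathbb E[\psi y].\tag{18}$$
For the inequality, use $1-T^2\le1-zT^2$ and Chebyshev's association inequality under the weight $1-zT'^2$: as $T'^2$ grows, $\omega$ increases and $(1-T'^2)/(1-zT'^2)$ decreases.

So the operator $\mathcal Ky=\mathbb E[\sum_i\gamma(X_i)^2y(X_i)\mid X]$ contracts even functions in $L^1(\psi)$ by the factor $\kappa$. Iterating from $y=1$ gives $\rho_{KS}^2\le\kappa$.

**Step 2: Even perturbations.** The operator $\mathcal M$ is a product of a node step and an edge step. Reversing their order shows that it has the spectral radius of
$$\mathcal Ny=\mathbb E\Big[\sum_i\operatorname{sign}(J_i)\gamma(X_i)y(X_i)\,\Big|\,X\Big].$$
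For odd $y$, each summand is an odd function $v(u_i)$, so $\mathcal N$ preserves odd functions. With $\tanh u=\vartheta t$ we have $\mathbb E[\operatorname{sign}J\mid u]=(\vartheta+t)/(1+\vartheta t)$, whose even part is $\gamma$. Hence, modulo odd functions, $\mathcal N$ acts as $\mathcal K$.

Write $\|y\|_\psi^2=\mathbb E[\psi y^2]$. By Jensen's inequality, $\gamma\le1$ and (18),
$$\|\mathcal Ky\|_\psi^2\le\kappa\|y\|_\psi^2+C(\mathbb E|y|)^2.$$
Together with the $L^1$ contraction, this shows that $\mathcal K$ has spectral radius below one on even $L^2$ functions.

**Step 3: Odd perturbations.** Let $H$ be the sum of a copy of $h$ and $d-1$ independent messages, and put $\tau=\tanh H$. For odd $y$, (17) and (18) give
$$\|\mathcal Ny\|_\psi^2\le\kappa\|y\|_\psi^2+d(d-1)\,\mathbb E[v(u_1)v(u_2)\operatorname{sech}^2(u_1+u_2+H)].\tag{19}$$

We represent the last term in the Hardy space of real power series with square-summable coefficients. Its reproducing kernel is $k_\zeta(s)=(1-\zeta s)^{-1}$. The operators
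$$(U_\tau f)(s)=\frac{\sqrt{1-\tau^2}}{1+\tau s}\,f\Big(\frac{s+\tau}{1+\tau s}\Big)$$
form a unitary group in the parameter $H$. On odd series define the self-adjoint operators
$$W=\hat{\mathbb E}\big[\sqrt{1-\tau^2}\,U_\tau\big],\qquad Ds^j=\vartheta^{j+1}s^j,\qquad Q=dD^{1/2}WD^{1/2}.$$
Put $P(y)=\hat{\mathbb E}[(1-T^2)y(X)k_T]$. With $s_i=\tanh u_i$ and $w_i=(1-s_i^2)v(u_i)$, we have $\hat{\mathbb E}[w_ik_{s_i}]=DP(y)$.

By (15), the expectation in (19) equals
$$\hat{\mathbb E}\,\frac{w_1w_2(1-\tau^2)}{1+s_1s_2+\tau s_1+\tau s_2}=\hat{\mathbb E}\big[w_1w_2\langle Wk_{-s_1},k_{s_2}\rangle\big]=-\langle WDP(y),DP(y)\rangle.$$
Similarly, writing $X=u_1+H$, for odd $f$ we get
$$\langle f,P(\mathcal Ny)\rangle=d\,\mathbb E[v(u_1)(1-T^2)f(T)]=d\,\hat{\mathbb E}[w_1(Wf)(s_1)].$$
So $P(\mathcal Ny)=dWDP(y)$. With $f_0=D^{1/2}P(y)$, inequality (19) for $\mathcal N^ky$ becomes
$$\|\mathcal N^{k+1}y\|_\psi^2\le\kappa\|\mathcal N^ky\|_\psi^2-(d-1)\langle Q^{2k+1}f_0,f_0\rangle.$$
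Since $\|f_0\|\le C\|y\|_\psi$, it suffices to prove $Q\succeq-\nu$ for some $\nu<1$.

**Step 4: The negative spectrum.** Let $E_\tau$ be the negative part of $C_\tau=(U_\tau+U_{-\tau})/2$, so that $0\preceq E_\tau\preceq1$. For $e_1(s)=s$,
$$\langle C_\tau e_1,e_1\rangle=\chi(H):=2\operatorname{sech}^3H-\operatorname{sech}H\ge-0.273.$$
The inequality $\max\{-c,0\}\le(c-2^{-1/2})^2/\sqrt8$ and the group law give
$$\langle E_\tau e_1,e_1\rangle\le\frac{1+\chi(2H)/2}{\sqrt8}-\frac{\chi(H)}2\le\frac12.$$
Indeed, if $\chi(2H)\le0$, the middle expression is at most $0.354+0.137$. Otherwise $\chi(H)\ge\chi(2H)>0$, and it is at most $1/\sqrt8$.

On odd series $D\preceq z^2+(z-z^2)e_1e_1^*$. Therefore
$$\|D^{1/2}E_\tau D^{1/2}\|=\|E_\tau^{1/2}DE_\tau^{1/2}\|\le(z+z^2)/2.$$
By consistency, $\mathbb E\operatorname{sech}H=\mathbb Ee^{-H}$, which is multiplicative over independent summands. It is thus at most $(1-zq)^{(d-1)/2}$. By (16), $1-zq<d(1-z)/(d-1)$. We may therefore take
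$$\nu=\frac{dz(1+z)}2\Big(\frac{d(1-z)}{d-1}\Big)^{(d-1)/2}.$$
There are three cases:

- If $d=2$, then $\nu^2=2(1+z)z^2(1-z^2)<1$.
- If $d\ge3$ and $z\le0.6$, then $\nu\le0.8\,dz\,e^{-(dz-1)/2}\le1.6/\sqrt e<1$.
- If $d\ge3$ and $z>0.6$, then $\nu\le\frac{\sqrt e}2\,z(1-z^2)\,d(0.4)^{(d-3)/2}\le\frac{\sqrt e}2(0.385)(3)<1$.

Thus $\rho(\mathcal M)<1$. Proposition 3.1 gives (S2), and Theorem 2.1 applies. □

## 7 Conclusions

The uniqueness criterion of [15] asks the computation tree to forget every boundary condition. On random regular graphs with i.i.d. potentials and bounded pair potentials, it is enough that the tree with independent potentials has a limit that is stable in mean square. For the binary inference problem of Section 6, this holds at every degree $\Delta\ge3$ and every flip probability in $(0,1/2)$.

We have not treated the critical case $\rho(\mathcal A)=1$, hard constraints or unbounded degrees, and we have not proved a converse. Theorem 2.1 concerns convergence of the algorithm; it does not assert that the limiting beliefs are the true marginals.

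## References

[1] R. Bauerschmidt, J. Huang and H.-T. Yau, "Local Kesten–McKay Law for Random Regular Graphs." *Communications in Mathematical Physics*, 369, 2019.

[2] C. Bordenave, "A New Proof of Friedman's Second Eigenvalue Theorem and Its Extension to Random Lifts." *Annales Scientifiques de l'École Normale Supérieure*, 53, 2020.

[3] A. Coja-Oghlan and W. Perkins, "Belief Propagation on Replica Symmetric Random Factor Graph Models." arXiv:1603.08191.

[4] A. Dembo and A. Montanari, "Ising Models on Locally Tree-Like Graphs." *Annals of Applied Probability*, 20, 2010.

[5] W. Evans, C. Kenyon, Y. Peres and L. Schulman, "Broadcasting on Trees and the Ising Model." *Annals of Applied Probability*, 10, 2000.

[6] A. Ihler, J. Fisher and A. Willsky, "Loopy Belief Propagation: Convergence and Effects of Message Errors." *Journal of Machine Learning Research*, 6, 2005.

[7] F. Koehler, "Fast Convergence of Belief Propagation to Global Optima: Beyond Correlation Decay." arXiv:1905.09992.

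[8] S. Korada and R. Urbanke, "Exchange of Limits: Why Iterative Decoding Works." *IEEE Transactions on Information Theory*, 57, 2011.

[9] S. Liu, S. Mohanty and P. Raghavendra, "On Statistical Inference When Fixed Points of Belief Propagation Are Unstable." arXiv:2101.10882.

[10] L. Mackey, M. Jordan, R. Chen, B. Farrell and J. Tropp, "Matrix Concentration Inequalities via the Method of Exchangeable Pairs." *Annals of Probability*, 42:906–945, 2014.

[11] M. Mézard and A. Montanari, *Information, Physics, and Computation*. Oxford University Press, 2009.

[12] J. Mooij and H. Kappen, "Sufficient Conditions for Convergence of the Sum-Product Algorithm." *IEEE Transactions on Information Theory*, 53, 2007.

[13] T. Richardson and R. Urbanke, "The Capacity of Low-Density Parity-Check Codes under Message-Passing Decoding." *IEEE Transactions on Information Theory*, 47, 2001.

[14] L. Stephan and L. Massoulié, "Non-Backtracking Spectra of Weighted Inhomogeneous Random Graphs." arXiv:2004.07408.

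[15] S. Tatikonda and M. Jordan, "Loopy Belief Propagation and Gibbs Measures." *Uncertainty in Artificial Intelligence*, 2002. arXiv:1301.0605.

[16] J. Tropp, "An Introduction to Matrix Concentration Inequalities." *Foundations and Trends in Machine Learning*, 8, 2015.

[17] Q. Yu and Y. Polyanskiy, "Ising Model on Locally Tree-Like Graphs: Uniqueness of Solutions to Cavity Equations." *IEEE Transactions on Information Theory*, 70, 2024.
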